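# Identified Sets of Average Controlled Micro Direct Effects in Summary Causal Graphs: From Bounded Lists to Cantor Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

Ferreira and Assaad gave conditions under which a summary causal graph (SCG) identifies an average controlled micro direct effect, with no stationarity assumption. We ask how far this result extends if a list of candidate values is accepted in place of a single value. We grade SCGs by a depth, and their conditions lie at depth zero. For finite-valued series, positive distributions and bounded lags, depth at most one guarantees a list whose size does not grow with the length of the record. This guarantee fails at depth two. We construct an SCG with five series in which every compatible full-time graph identifies the lag-zero effect, yet the possible identified sets at time $t$ are exactly the nonempty sets of at most $2^t$ real numbers. Binary series suffice, after rescaling the outcome. There is also a stationary finite-valued process whose identified sets increase to a dense subset of a Cantor set. With continuous series and a continuous mean response, this Cantor set can have any Hausdorff dimension in $(0,1)$. Throughout, the full-time graph may vary over time and faithfulness is not assumed.

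## 1 Introduction

A controlled direct effect measures how an outcome responds to one of its causes when its other causes are held fixed. In a longitudinal study it is a property of a single mechanism at a single date, such as the response of today's blood pressure to today's dose.

The causal graph behind such a study is rarely known date by date. An SCG records only which series act on which, and it may contain cycles. Ferreira and Assaad (2024a) showed that this can be enough. Suppose that the outcome shares no cycle with another series and no hidden cause with any of its ancestors. Then the controlled direct effect is a contrast of regressions on the last few time points, even if the graph changes over time.

When these conditions fail, the natural fallback is to compute the effect in each compatible full-time graph and report the resulting list. Because the effect concerns one mechanism and lags are bounded, one might expect a short list that depends only on how recent edges are oriented. We show where this expectation holds and that it can fail completely.

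We make three contributions.

1. We define the depth of an SCG. For finite-valued series with a positive distribution, depth at most one gives a list whose size is bounded independently of the date (Theorem 4).
2. We give an SCG of depth two, one edge away from the conditions of Ferreira and Assaad, in which the list at time $t$ can be any nonempty set of at most $2^t$ numbers (Theorem 7). It follows that the trivial bound on the size of the list is essentially attained, and that deciding the sign of the effect is coNP-complete on this fixed SCG.
3. We show that stationarity of the observed distribution does not help: the lists can still fill out a Cantor set (Theorem 10).

Section 2 discusses earlier work and Section 3 fixes the setting. Section 4 contains the upper bounds and Section 5 the constructions. Section 6 works through an example and Section 7 concludes. Proofs are in the appendix.

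## 2 Related works

Work on SCGs has concentrated on point identification. It covers linear direct effects (Ferreira and Assaad, 2024b), adjustment for total effects (Assaad et al., 2024; Yvernes et al., 2025a) and a front-door criterion (Assaad, 2025). It is known that an effect can be identified in each compatible graph without being identified from the abstraction; see Ferreira and Assaad (2025) and the hierarchy of Yvernes et al. (2025b). Loranchet and Assaad (2025) determine which instantaneous edges can be oriented under faithfulness, stationarity and causal sufficiency. We know of no earlier description of the set of values that an SCG leaves open.

Listing the possible effects over a class of graphs goes back to Maathuis et al. (2009). It was extended to hidden variables by Malinsky and Spirtes (2017) and refined by Guo and Perković (2021). These works concern Markov equivalence classes. For a known time-invariant graph, Blondel et al. (2017) and Jahn et al. (2025) study how many time slices an identification algorithm must inspect. Our question is how the identified value depends on slices whose orientation is unknown.

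The proofs use several existing ideas. The upper bounds apply the factorization of Tian and Pearl (2002). The example builds on the napkin graph (Pearl and Mackenzie, 2018), the parity constructions of Shpitser and Pearl (2006), and perturbations of the uniform distribution as in Evans (2018). It also uses the one-time pad (Shannon, 1949) and an elementary form of channel simulation with shared randomness (Bennett et al., 2002).

## 3 Preliminaries

We observe $d$ series at times $1,\dots,T$, where $T\ge2$. A maximal lag $\gamma_{max}\ge1$ is given. A *sign* is a variable with values in $\{-1,1\}$.

**Definition 1 (Model).** A model has a full-time acyclic directed mixed graph (FT-ADMG) and an equation $U:=f_U(Pa(U),L_U)$ for each vertex $U$. Directed edges do not go back in time, and all edges, directed or bidirected, span at most $\gamma_{max}$ steps. If no bidirected edge joins two disjoint sets of vertices, their families of exogenous variables $L_U$ are independent.

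The SCG of a model has an edge $V\to W$, or $V\leftrightarrow W$, when the FT-ADMG has such an edge between vertices of these series. Self-loops are allowed. We then call the model and its FT-ADMG *compatible* with the SCG. As usual, a function may ignore some of its arguments. Neither the graph nor the functions need be constant in time.

All the models we construct have independent latent variables, each entering at most two equations. Our results therefore also hold under this narrower reading of bidirected edges.

A distribution is *positive* if every configuration has positive probability, or positive density in the continuous case. We write $PP(Y_t)$ for the possible parents of $Y_t$, that is, the vertices that are its parents in some compatible FT-ADMG. We write $Scc(Y)$ for the set of series lying on a closed directed walk through $Y$.

**Definition 2 (Identified set).** Let $X_{t-\gamma}\in PP(Y_t)$ and $\mathbb Z=PP(Y_t)\setminus\{X_{t-\gamma}\}$. The average controlled micro direct effect is
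$$CDE(X_{t-\gamma}^{x,x'},Y_t,z)=E\big(Y_t\mid do(X_{t-\gamma}=x',\mathbb Z=z)\big)-E\big(Y_t\mid do(X_{t-\gamma}=x,\mathbb Z=z)\big).$$
Given an SCG and an observed distribution $P$, the identified set $\mathcal I_t(P)$ is the set of values of this effect over all compatible models that generate $P$.

For a set $\mathbb S$ of series containing $Y$, let $A(\mathbb S)$ be the set of series with a directed walk of positive length to $Y$ inside $\mathbb S$.

**Definition 3 (Depth).** Let $\mathbb S_0$ consist of $Y$ and its ancestors in the SCG. For $j\ge0$, let $\mathbb D_j$ be the connected component of $Y$ under the bidirected edges inside $\mathbb S_j$, and let $\mathbb S_{j+1}=\{Y\}\cup A(\mathbb D_j)$. The *depth* of the SCG for the outcome $Y$ is the least $j$ such that no member of $A(\mathbb S_j)$ has a bidirected edge to $Y$. It is infinite if there is no such $j$.

If the depth is infinite, the sets $\mathbb S_j$ stabilize at a set that has both a spanning tree directed towards $Y$ and a bidirected spanning tree. Place these trees in slice $t$, or use the two self-loops of $Y$ if the set is $\{Y\}$ and $t\geq 2$. This gives a compatible FT-ADMG with a $Y_t$-rooted C-tree, which obstructs identification of direct effects even when the graph is known (Shpitser and Pearl, 2006). We therefore study finite depth.

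## 4 Listing Controlled Micro Direct Effects in SCGs

An *ordering* of the vertices lists the time slices chronologically and fixes an order within each slice. Every model has an ordering in which causes precede their effects. At finite depth, this ordering and the distribution determine the effect. The question is how much of the ordering matters.

**Theorem 4.** *Suppose that all series are finite-valued and that $P$ is positive.*

*(a) At depth zero, $|\mathcal I_t(P)|\le2^{p}$, where $p$ is the number of parents of $Y$ in $Scc(Y)\setminus\{Y\}$.*

*(b) At depth at most one, the effect is determined by $P$ and the order within slices $t-\gamma_{max},\dots,t$. Hence $|\mathcal I_t(P)|\le(d!)^{\gamma_{max}+1}$.*

*(c) At any finite depth, the effect is determined by $P$ and the order within slices $1,\dots,t$. Hence every compatible FT-ADMG identifies it, and $|\mathcal I_t(P)|\le(d!)^{t}$.*

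The conditions of Ferreira and Assaad (2024a) imply depth zero and $p=0$, so (a) contains their identification result for controlled effects. Part (b) allows hidden confounding between $Y$ and its ancestors. If their condition on cycles is kept, an example beyond the reach of (b) cannot be very small.

**Proposition 5.** *An SCG with $Scc(Y)\subseteq\{Y\}$ and finite depth at least two has at least five series.*

## 5 Constructing Arbitrary Identified Sets in SCGs

Let $\mathcal G^*$ be the SCG on the five series $N,B,C,X,Y$ with edges
$$N\rightleftarrows B,\qquad B\to X,\qquad C\to X,\qquad X\to Y,\qquad X\to X,\qquad C\to C,$$
$$N\leftrightarrow X,\qquad N\leftrightarrow C,\qquad C\leftrightarrow Y,\qquad X\leftrightarrow X,\qquad C\leftrightarrow C .$$
Here $\mathbb D_0=\{N,C,X,Y\}$, $\mathbb S_1=\{C,X,Y\}$, $\mathbb D_1=\{C,Y\}$ and $\mathbb S_2=\{Y\}$, so the depth is two. The outcome lies on no cycle. Deleting the single edge $C\leftrightarrow Y$ restores the conditions of Ferreira and Assaad for controlled effects. From now on, the effect of interest is that of $X_t$ on $Y_t$.

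The only ambiguous orientation is between $N_s$ and $B_s$. For a given model, set $\varepsilon_s=1$ if its graph contains $N_s\to B_s$, and $\varepsilon_s=0$ otherwise. We call $\varepsilon$ the *orientation* of the model. Let $\mathcal G_\varepsilon$ be the compatible FT-ADMG that has orientation $\varepsilon$ and as many edges as possible.

**Lemma 6.** *Consider a finite-valued model compatible with $\mathcal G^*$, with positive distribution $P$ and orientation $\varepsilon$. Put*
$$q_s=P(B_s\mid N_1,\dots,N_s)\ \text{ if }\varepsilon_s=1,\qquad q_s=P(B_s\mid N_1,\dots,N_{s-1})\ \text{ if }\varepsilon_s=0 .$$
*Let $P^\varepsilon$ be the distribution of slices $1,\dots,t$ whose density with respect to $P$ is proportional to $1/\prod_{s\le t}q_s$. Then*
$$E\big(Y_t\mid do(PP(Y_t)=w)\big)=E\Big[E^{\varepsilon}\big(Y_t\mid PP(Y_t)=w,\ C_1,\dots,C_t\big)\Big].$$

Lemma 6 gives $2^t$ formulas, but different formulas need not give different values. Each $\mathcal G_\varepsilon$ constrains $P$, and the formulas might agree whenever $P$ is compatible with several graphs. The next theorem shows that their values satisfy no relation at all.

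We use the following *base distribution*. The pairs $(N_s,B_s)$ are independent pairs of uniform signs with $P(N_s=B_s)=3/4$. The variables $X_s$ and $C_s$ are uniform, mutually independent, and independent of $(N,B)$. Put
$$e_s=1-2N_sB_s\in\{-1,3\}.$$
The reweighting in Lemma 6 makes $N_s$ and $B_s$ independent when $\varepsilon_s=1$ and leaves them unchanged otherwise. So the $e_s$ remain independent, and
$$E^\varepsilon(e_s)=\varepsilon_s. \tag{1}$$

For a multilinear polynomial $\varphi$ in $t$ variables, define a distribution $P_\varphi$ on signs as follows. The series $N,B,C,X$ have the base distribution. The $Y_s$ with $s\ne t$ are independent uniform signs, and
$$E(Y_t\mid\text{all other variables})=X_t\,\varphi(e_1,\dots,e_t).$$

**Theorem 7.** *Let $1\le t\le T$ and $\eta_t=(6t)^{-2t^2}$.*

*(a) Suppose that $|\varphi|\le\eta_t$ on $\{0,1\}^t$. Then $P_\varphi$ is positive and, for every $\varepsilon$, it is generated by a model with graph $\mathcal G_\varepsilon$. Every compatible model with orientation $\varepsilon$ that generates $P_\varphi$ satisfies*
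$$CDE(X_t^{-1,1},Y_t,z)=2\varphi(\varepsilon_1,\dots,\varepsilon_t)\quad\text{for all }z.$$

*(b) A nonempty set $K\subset\mathbb R$ equals $\mathcal I_t(P)$ in $\mathcal G^*$ for some positive finite-valued $P$ if and only if $|K|\le2^t$. One can take $N,B,C,X$ to be signs and $Y\in\{-c,c\}$, where $c$ depends on $t$ and $K$.*

Taking $\varphi=\eta_t e_1$ shows that the effect at time $t$ can remain unidentified when the whole FT-ADMG is known except for one edge at time $1$. Taking $\varphi$ injective on $\{0,1\}^t$ shows that an expert may have to supply all $t$ orientation bits.

The construction exploits the self-loops. A series with both kinds of self-loop can store a hidden message in its observed value, encrypted with a latent key that it shares with the next time point. Thus $X$ and $C$ can remember the past while looking like independent noise. Conditioning on $(N_s,B_s)$ correlates their memories, by an amount that depends on $\varepsilon_s$. At time $t$, this correlation appears as an association between $X_t$ and $Y_t$. A real effect of $X_t$ then makes up exactly the difference between orientations.

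The same construction shows that Theorem 4(c) is essentially sharp.

**Corollary 8.** *For every $m\ge1$ there is an SCG of depth two with $d=2m+3$ series such that, for every $t$, some positive finite-valued distribution has $|\mathcal I_t(P)|\ge(m!)^{2t}$. As $d\to\infty$, this is $(d!)^{(1-o(1))t}$.*

Reporting only the two ends of the list does not avoid the difficulty.

**Corollary 9.** *Fix the SCG $\mathcal G^*$. The input is a quadratic multilinear polynomial $\varphi$ in $t$ variables, with rational coefficients whose absolute values sum to at most $\eta_t$. Deciding whether every element of $\mathcal I_t(P_\varphi)$ is negative is coNP-complete.*

The distributions $P_\varphi$ single out one date, and the scale $c$ grows with $t$. Both features can be removed if the value is additive in the orientation bits. In the next theorem, $X_s$ and $C_s$ have two coordinates, the first of which is a sign. The effect compares any $x$ and $x'$ whose first coordinates are $-1$ and $1$.

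**Theorem 10.** *Let $r_0,r_1,\dots$ be positive numbers, and consider either of the following settings in $\mathcal G^*$.*

*(a) $X$ and $C$ take values in $\{-1,1\}^2$, and $r_j=2^{-j^2}$.*

*(b) $X$ and $C$ take values in $\{-1,1\}\times[0,1)$, and $\sum_j r_j^{1/3}<\infty$. Only models in which $E(Y_t\mid do(PP(Y_t)=w))$ is continuous in $w$ are admitted.*

*Then there are a constant $c$ and a stationary process, with $N,B$ signs and $Y\in\{-c,c\}$, whose distribution $P$ on each window $1,\dots,T$ is positive and has the following properties. Every $\mathcal G_\varepsilon$ carries a model that generates $P$. In every such model, and for every $t\le T$, the effect at time $t$ is $\sum_{j<t}r_j\varepsilon_{t-j}$. Consequently,*
$$\mathcal I_t(P)=\Big\{\sum_{j\in J}r_j:\ J\subseteq\{0,\dots,t-1\}\Big\}.$$

These sets increase with $t$, and the closure of their union is the set of all subsums of $(r_j)$. It is a Cantor set whenever $r_j>\sum_{i>j}r_i$ for all $j$, as happens in (a). In (b), the choice $r_j=\lambda^j$ with $0<\lambda<1/2$ gives Hausdorff dimension $\log2/\log(1/\lambda)$ (Falconer, 1990, Chapter 9). The choice $r_j=(j+1)^{-4}$ shows that the influence of old orientations need not decay exponentially. Knowing the last $w$ of them then leaves an uncertainty of order $w^{-3}$ as $t\to\infty$.

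## 6 Worked example

Let $t\ge2$ and $\varphi=\eta_t(e_1-e_2)$. Under $P_\varphi$, the series $X$ and $Y$ are independent, so regressing $Y_t$ on its possible parents gives no effect. An analyst who assumes a time-invariant graph, and tries both $N_s\to B_s$ and $B_s\to N_s$, obtains zero twice. Theorem 7 gives the full picture.

| Time 1 | Time 2 | Effect at time $t$ |
|---|---|---|
| $B_1\to N_1$ | $B_2\to N_2$ | $0$ |
| $N_1\to B_1$ | $N_2\to B_2$ | $0$ |
| $N_1\to B_1$ | $B_2\to N_2$ | $2\eta_t$ |
| $B_1\to N_1$ | $N_2\to B_2$ | $-2\eta_t$ |

However large $t$ is, the sign of the effect depends on the order of two covariates at the first two visits. Neither covariate is a parent of the outcome.

For a stationary example, take $r_j=2\cdot3^{-j-1}$ in Theorem 10(b). The identified set at time $t$ then consists of the $2^t$ left endpoints of the $t$-th stage of the middle-thirds Cantor set.

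## 7 Conclusion

For positive finite-valued distributions, the result of Ferreira and Assaad extends to a bounded list of values at depth one. No such guarantee holds at depth two. There, five series and one reversible edge already produce every nonempty set of at most $2^t$ values, and a stationary process can produce a Cantor set in the limit.

These are worst-case statements. Our distributions are not faithful, and we do not claim that every SCG of depth two behaves like $\mathcal G^*$. In the constructed models $Y_t$ responds to no observed variable except $X_t$, so its natural and controlled direct effects coincide. Each constructed set is therefore contained in the identified set of the natural direct effect, which may be larger. It remains open which SCGs of depth at least two have bounded lists, and whether a stationary finite-valued process can give a limit set of positive dimension.

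## References

- Assaad, C. K. (2025). Towards identifiability of micro total effects in summary causal graphs with latent confounding: extension of the front-door criterion. *TMLR*.
- Assaad, C. K., Devijver, E., Gaussier, E., Gössler, G., and Meynaoui, A. (2024). Identifiability of total effects from abstractions of time series causal graphs. *UAI*.
- Bennett, C. H., Shor, P. W., Smolin, J. A., and Thapliyal, A. V. (2002). Entanglement-assisted capacity of a quantum channel and the reverse Shannon theorem. *IEEE Trans. Inf. Theory*.
- Blondel, G., Arias, M., and Gavaldà, R. (2017). Identifiability and transportability in dynamic causal networks. *Int. J. Data Sci. Anal.*
- Evans, R. J. (2018). Margins of discrete Bayesian networks. *Ann. Statist.*
- Falconer, K. (1990). *Fractal Geometry*. Wiley.
- Ferreira, S. and Assaad, C. K. (2024a). Average controlled and average natural micro direct effects in summary causal graphs. arXiv, October 2024.
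- Ferreira, S. and Assaad, C. K. (2024b). Identifiability of direct effects from summary causal graphs. *AAAI*.
- Ferreira, S. and Assaad, C. K. (2025). Identifying macro conditional independencies and macro total effects in summary causal graphs with latent confounding. *AAAI*.
- Garey, M. R., Johnson, D. S., and Stockmeyer, L. (1976). Some simplified NP-complete graph problems. *Theoret. Comput. Sci.*
- Guo, F. R. and Perković, E. (2021). Minimal enumeration of all possible total effects in a Markov equivalence class. *AISTATS*.
- Jahn, E., Karnik, K., and Schulman, L. J. (2025). Causal identification in time series models. *CLeaR*.
- Loranchet, T. and Assaad, C. K. (2025). Orientability of causal relations in time series using summary causal graphs and faithful distributions. arXiv:2508.21742.
- Maathuis, M. H., Kalisch, M., and Bühlmann, P. (2009). Estimating high-dimensional intervention effects from observational data. *Ann. Statist.*
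- Malinsky, D. and Spirtes, P. (2017). Estimating bounds on causal effects in high-dimensional and possibly confounded systems. *Int. J. Approx. Reason.*
- Pearl, J. and Mackenzie, D. (2018). *The Book of Why*. Basic Books.
- Shannon, C. E. (1949). Communication theory of secrecy systems. *Bell Syst. Tech. J.*
- Shpitser, I. and Pearl, J. (2006). Identification of joint interventional distributions in recursive semi-Markovian causal models. *AAAI*.
- Tian, J. and Pearl, J. (2002). A general identification condition for causal effects. *AAAI*.
- Yvernes, C., Devijver, E., and Gaussier, E. (2025a). Complete characterization for adjustment in summary causal graphs of time series. *UAI*.
- Yvernes, C., Devijver, E., Clausel, M., and Gaussier, E. (2025b). Identifiability in causal abstractions: a hierarchy of criteria. arXiv:2507.06213.

## A Proofs

### A.1 Upper bounds

**Proof of Theorem 4.** Fix a compatible model that generates $P$.

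(a) Let $\mathbb W$ be the set of possible parents of $Y_t$ that are not descendants of $Y_t$ in this model. It contains all actual parents. Every ancestor of $\mathbb W$, including each member of $\mathbb W$, differs from $Y_t$ and belongs to a series in $A(\mathbb S_0)$. None of them has a bidirected edge to $Y_t$, so $L_{Y_t}$ is independent of $\mathbb W$. The interventional mean is therefore $E(Y_t\mid\mathbb W)$, evaluated at the assigned values. A possible parent outside $\mathbb W$ has the form $W_t$, where $W$ is a parent of $Y$ in $Scc(Y)\setminus\{Y\}$. So there are at most $2^p$ choices of $\mathbb W$.

For (b) and (c) we use the factors of Tian and Pearl (2002). For a set $\mathbb U$ of vertices and a full configuration $v$, let
$$Q[\mathbb U](v)=\Pr\big(f_U(v_{Pa(U)},L_U)=v_U\text{ for all }U\in\mathbb U\big)\ \ge\ P(v)>0 .$$
The factor of all vertices is $P$, and $Q[\{Y_t\}]$ determines the effect. Two rules hold.

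- **(R1)** Suppose that $\mathbb U'\subseteq\mathbb U$ contains every parent in $\mathbb U$ of its members. Then summing $Q[\mathbb U]$ over the values of $\mathbb U\setminus\mathbb U'$ gives $Q[\mathbb U']$. Indeed, by acyclicity, for each value of the exogenous variables exactly one configuration of $\mathbb U\setminus\mathbb U'$ solves its equations.
- **(R2)** If no bidirected edge joins the disjoint sets $\mathbb U_1$ and $\mathbb U_2$, then $Q[\mathbb U_1\cup\mathbb U_2]=Q[\mathbb U_1]\,Q[\mathbb U_2]$, by independence.

Fix an ordering $\prec$ of the model. In the situation of (R2), with $\mathbb U=\mathbb U_1\cup\mathbb U_2$, every $U\in\mathbb U_1$ satisfies
$$\frac{Q[\mathbb U_1^{\preceq U}]}{Q[\mathbb U_1^{\prec U}]}=\frac{Q[\mathbb U^{\preceq U}]}{Q[\mathbb U^{\prec U}]}, \tag{2}$$
where superscripts denote initial segments. By (R1), the right side is computed from $Q[\mathbb U]$ and $\prec$. The product of (2) over $U\in\mathbb U_1$ is $Q[\mathbb U_1]$.

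For a set $\mathbb S$ of series, write $\overline{\mathbb S}$ for the set of its vertices $U$ with $U\preceq Y_t$. Write $\mathbb A_j$ for the set of vertices $U\prec Y_t$ whose series lies in $A(\mathbb S_j)$.

(c) By (R1), $Q[\overline{\mathbb S}_0]$ is a marginal of $P$. From $Q[\overline{\mathbb S}_j]$ we obtain $Q[\overline{\mathbb D}_j]$ by (2), and then $Q[\overline{\mathbb S}_{j+1}]$ by (R1). When $j$ is the depth, (R1) gives $Q[\mathbb A_j\cup\{Y_t\}]$, which equals $Q[\mathbb A_j]\,Q[\{Y_t\}]$ by (R2). The first factor does not involve $y_t$, so normalizing in $y_t$ yields $Q[\{Y_t\}]$. The computation used only the SCG, $P$, and the order within slices $1,\dots,t$.

(b) Let $\mathbb E$ be the part of $\overline{\mathbb D}_0$ strictly before time $t-\gamma_{max}$. It is an initial segment of $\overline{\mathbb D}_0$, so (2) gives
$$\frac{Q[\overline{\mathbb D}_0]}{Q[\mathbb E]}=\prod_{U\in\overline{\mathbb D}_0\setminus\mathbb E}P\big(v_U\mid v_{\overline{\mathbb S}_0^{\prec U}}\big).$$
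The right side depends on $\prec$ only through slices $t-\gamma_{max},\dots,t$. Sum it over the values of $\overline{\mathbb D}_0\setminus(\mathbb E\cup\mathbb A_1\cup\{Y_t\})$. These values do not enter $Q[\mathbb E]$, so by (R1) the result is $Q[\mathbb E\cup\mathbb A_1\cup\{Y_t\}]/Q[\mathbb E]$.

The vertex $Y_t$ has no bidirected edge to $\mathbb E$, by the lag bound. It has none to $\mathbb A_1$, since the depth is at most one. By (R2), the result is $Q[\{Y_t\}]$ times a factor free of $y_t$, and we normalize as before. ∎

**Proof of Proposition 5.** Since the depth exceeds one, some $W\in A(\mathbb S_1)$ satisfies $W\leftrightarrow Y$. If $W=Y$, then $Scc(Y)\subseteq\{Y\}$ forces a directed self-loop on $Y$, and the depth is infinite. So $W\ne Y$ and $|\mathbb D_1|\ge2$. If any inclusion in $\mathbb S_0\supseteq\mathbb D_0\supseteq\mathbb S_1\supseteq\mathbb D_1$ is an equality, then $\mathbb S_j=\mathbb S_1$ for all $j\ge1$, and the depth is again infinite. Hence $|\mathbb S_0|\ge5$. ∎

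**Proof of Lemma 6.** Restrict the model to slices $1,\dots,t$. No bidirected edge touches $B_s$, so $L_{B_s}$ is independent of all other exogenous variables. The conditioning set in $q_s$ contains the parents of $B_s$ and none of its descendants. Thus $q_s$ is the distribution of the output of the equation of $B_s$, given its inputs.

Fix a sequence $b$, and consider the values that the other variables take under $do(B=b)$. Given these values, the event $B=b$ has probability $\prod_s q_s$. Now modify the model by drawing the $B_s$ independently and uniformly. The same event then has constant probability. Hence $P^\varepsilon$ is the distribution of the modified model.

In the modified model, the series $C$ is a function of its exogenous variables $L_C$, and the series $X$ is a function of $(C,L_X,B)$. No bidirected edge joins $X$ to $C$ or $Y$, so $(L_X,B)$ is independent of $(L_C,L_Y)$. It follows that $L_{Y_t}$ is independent of $X$ given $C$, and
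$$E^\varepsilon\big(Y_t\mid PP(Y_t)=w,\ C\big)=E\big(f_{Y_t}(w,L_{Y_t})\mid C\big).\tag{3}$$
The modification does not change the joint distribution of $(C,L_{Y_t})$. Averaging over $C$ proves the lemma. If $X$ and $C$ are continuous, the same argument gives (3) almost everywhere. ∎

### A.2 Three building blocks

We say that a vertex *holds* a quantity if its equation can compute that quantity from its parents and exogenous variables. Each use of a lemma below introduces fresh, independent latent variables.

**Lemma 11 (Source).** *Let $\Delta(a,u)$ be a function on a product of two finite sets, with $|\Delta|\le1/4$ and $\sum_a\Delta(a,u)=0$ for every $u$. For either value of $\varepsilon_s$, there are equations consistent with $\mathcal G_\varepsilon$ such that $(N_s,B_s)$ has the base distribution, $X_s$ holds $a$, and $C_s$ holds $u$. Given $(N_s,B_s)$, the density of $(a,u)$ with respect to the uniform distribution is*
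$$1+(e_s-\varepsilon_s)\Delta(a,u).$$

*Proof.* In both cases, $u$ is a uniform latent variable shared by $N_s$ and $C_s$.

Suppose that $\varepsilon_s=0$. Let $a$ be a uniform latent variable shared by $N_s$ and $X_s$. Draw $B_s$ uniformly. Set $N_s=B_s$ with probability $\frac34(1-\Delta)$, and $N_s=-B_s$ with probability $\frac14(1+3\Delta)$. Since $\Delta$ has mean zero, $(N_s,B_s)$ has the base distribution. Bayes' rule gives the density $1+e_s\Delta$.

Suppose that $\varepsilon_s=1$. Let $N_s$ and $X_s$ share two independent uniform variables $a^{+}$ and $a^{-}$. Draw the sign $N_s$ with conditional mean $2\Delta(a^-,u)-2\Delta(a^+,u)$, so that $N_s$ is marginally uniform. Let $B_s$ equal $N_s$ with probability $3/4$, independently of everything else. The vertex $X_s$ reads $B_s$ and takes $a=a^{B_s}$. Given $(N_s,B_s)$, the triple $(a^+,a^-,u)$ has density $1+2N_s\big(\Delta(a^-,u)-\Delta(a^+,u)\big)$. Summing out the unused copy leaves $1-2N_sB_s\Delta(a,u)=1+(e_s-1)\Delta(a,u)$. ∎

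**Lemma 12 (Relay).** *Let $V\in\{X,C\}$, and suppose that $V_s$ holds finitely many signs $\mu_i$. Let $\kappa_i\ge0$ satisfy $\sum_i\kappa_i\le1/3$. Using one sign of the value of $V_s$ as a carrier, we can make $V_{s+1}$ hold the signs $\mu_i\zeta_i$, where the $\zeta_i$ are fresh independent signs with means $\kappa_i$. With a carrier in $[0,1)$, we can instead take all $\kappa_i=1$. If carriers are used only for relaying, they are jointly uniform and independent of all other observed coordinates.*

*Proof.* Let $V_s$ and $V_{s+1}$ share two uniform sign vectors $w^+,w^-$ and a uniform sign $\nu$, all independent. Put $F(w)=\prod_i(1+\kappa_i\mu_iw_i)$. This function has mean one and takes values in $[2/3,\exp(1/3)]$, an interval of length less than one.

The equation of $V_s$ draws a sign $I$ with mean $F(w^+)-F(w^-)$ and outputs the carrier $I\nu$. The equation of $V_{s+1}$ recovers $I$ and takes $w^I$. Given $\mu$ and the randomness used so far, the density of $w^I$ at $w$ is
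$$\frac{1+(F(w)-1)}2+\frac{1-(1-F(w))}2=F(w),$$
which is the required distribution.

For a carrier in $[0,1)$, encode $\mu$ as a point $I\in[0,1)$ and output $I+\nu$ modulo one, with $\nu$ uniform.

In both cases decoding recovers $I$ exactly. So all the messages $I$ and all the other observed coordinates are functions of randomness that excludes the keys $\nu$. Given that randomness, the carriers are independent and uniform. ∎

**Lemma 13 (Readout).** *Suppose that $X_t$ holds a sign $h$ and $C_t$ holds a sign $k$, and let $|v|<1/2$. There are equations, depending only on $v$, that output signs $\hat C_t,\hat X_t,Y_t$ and satisfy $E(Y_t\mid do(\hat X_t=x))=vx$. Whenever $Eh=Ek=0$, the density of $(\hat C_t,\hat X_t,Y_t)$ with respect to the uniform distribution is*
$$1+\big(v+\tfrac12E(hk)\big)\,\hat x\,y .$$

*Proof.* Let $C_t$ and $Y_t$ share a uniform sign $\ell$, and let $R$ be a private sign of $Y_t$ with mean $2v$. Set $\hat C_t=k\ell$ and $\hat X_t=h\hat C_t$. According to a private fair coin, set $Y_t=\ell$ or $Y_t=\hat X_tR$. The interventional mean is $vx$.

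The density is determined by the means of the seven nonempty products of the three signs. The products $\hat C_t=k\ell$, $\hat X_t=hk\ell$ and $\hat C_t\hat X_t=h$ have mean zero. The other four are:

| | $Y_t$ | $\hat C_tY_t$ | $\hat C_t\hat X_tY_t$ | $\hat X_tY_t$ |
|---|---|---|---|---|
| $Y_t=\ell$ | $\ell$ | $k$ | $h\ell$ | $hk$ |
| $Y_t=\hat X_tR$ | $hk\ell R$ | $hR$ | $k\ell R$ | $R$ |

Only the last column can have nonzero mean, and that mean is $\frac12E(hk)+v$. ∎

### A.3 Lower bounds

**Proof of Theorem 7.** (a) For use in Corollary 8, we describe the construction for $n$ sources. Source $i$ is placed at a time $s(i)\le t$ and has its own $e_i$ and $\varepsilon_i$. We assume $|\varphi|\le\eta:=(6n)^{-2tn}$ on $\{0,1\}^n$. The theorem is the case $n=t$, $s(i)=i$.

Since $|e_i|+|1-e_i|\le5$, multilinear interpolation gives $|\varphi(e)|\le5^n\eta<1$. So $P_\varphi$ is well defined and positive.

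Fix $\varepsilon$. Apply Lemma 11 to each source, with signs $a_i,u_i$ and $\Delta(a,u)=au/4$. Use Lemma 12 to relay the $a_i$ along $X$ and the $u_i$ along $C$ up to time $t$, with $\kappa=1/(3n)$ for each sign at each step. The variables $X_s,C_s$ with $s<t$ serve as carriers.

Now $X_t$ holds signs $\tilde a_i$ and $C_t$ holds signs $\tilde u_i$. Given $(N,B)$, the pairs $(\tilde a_i,\tilde u_i)$ are independent, each coordinate is uniform, and
$$E(\tilde a_i\tilde u_i\mid N,B)=\rho_i(e_i-\varepsilon_i),\qquad\rho_i=\tfrac14(3n)^{-2(t-s(i))}.$$

Expand $\varphi$ around $\varepsilon$:
$$\varphi(e)=\varphi(\varepsilon)+\sum_{J\ne\emptyset}\alpha_J\prod_{i\in J}(e_i-\varepsilon_i).$$
Each $\alpha_J$ is an iterated difference of values of $\varphi$ on $\{0,1\}^n$, so $|\alpha_J|\le2^{|J|}\eta$. Let $X_t$ and $C_t$ privately draw signs $h$ and $k$ with respective means
$$2^{n+1}\sum_{J\ne\emptyset}\alpha_J\prod_{i\in J}\frac{\tilde a_i}{\rho_i}\qquad\text{and}\qquad2^{-n}\sum_{J\ne\emptyset}\prod_{i\in J}\tilde u_i .$$
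The second mean lies in $[-1,1]$. So does the first, because its absolute value is at most
$$2^{n+1}\eta\prod_i(1+2/\rho_i)\le2^{n+1}\eta\,(3n)^{2tn}\le1 .$$

Given $(N,B)$, both $h$ and $k$ have mean zero. In the mean of $hk$, only terms with the same set $J$ on both sides survive. Therefore
$$E(hk\mid N,B)=2\big(\varphi(e)-\varphi(\varepsilon)\big).$$

Apply Lemma 13 with $v=\varphi(\varepsilon)$, and let $X_t=\hat X_t$ and $C_t=\hat C_t$. Given $(N,B)$, the triple $(C_t,X_t,Y_t)$ has density $1+\varphi(e)xy$, which does not involve $\varepsilon$. Draw the remaining $Y_s$, and the $X_s,C_s$ with $s>t$, independently and uniformly. Generate the pairs $(N_s,B_s)$ with $s>t$ by Lemma 11 with $\Delta=0$. This model has graph $\mathcal G_\varepsilon$, distribution $P_\varphi$ and effect $2\varphi(\varepsilon)$.

Conversely, take any compatible model with orientation $\varepsilon$ and distribution $P_\varphi$. Under $P_\varphi^\varepsilon$, the $e_s$ are independent of each other and of $(X,C)$. By (1) and multilinearity, $E^\varepsilon(Y_t\mid X,C)=X_t\varphi(\varepsilon)$. Lemma 6 shows that the effect is $2\varphi(\varepsilon)$.

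(b) Lemma 6 gives $|\mathcal I_t(P)|\le2^t$. For the converse, choose a surjection $g:\{0,1\}^t\to K$ and a number $c>0$ with $|g|\le2c\eta_t$. Let $\varphi$ be the multilinear interpolation of $g/(2c)$. Apply (a) and multiply $Y$ by $c$. ∎

**Proof of Corollary 8.** Replace $N$ and $B$ by series $N^1,\dots,N^m$ and $B^1,\dots,B^m$. Include the edges $N^i\rightleftarrows B^j$, $B^j\to X$, $N^i\leftrightarrow X$ and $N^i\leftrightarrow C$ for all $i,j$. The sets $\mathbb S_1,\mathbb D_1,\mathbb S_2$ are unchanged, so the depth is two.

Give each new series $m$ sign coordinates. Treat coordinate $j$ of $N^i_s$ together with coordinate $i$ of $B^j_s$ as one source, so that $n=m^2t$. In each slice, order the new vertices so that they alternate between the $N^i$ and the $B^j$, starting with one of the $N^i$. Orient each source according to this order.

There are $(m!)^2$ such orders. They give distinct acyclic orientations, because consecutive vertices are adjacent and so the orientation determines the order. Take $\varphi$ injective on $\{0,1\}^n$ and bounded there by $\eta$. The construction above yields $(m!)^{2t}$ models with one positive distribution and distinct effects. Finally, $\log\big((m!)^2\big)\sim\log(d!)$ by Stirling's formula. ∎

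**Proof of Corollary 9.** By Theorem 7, $\mathcal I_t(P_\varphi)=2\varphi(\{0,1\}^t)$. A vector $\varepsilon$ with $\varphi(\varepsilon)\ge0$ certifies a negative answer, so the problem is in coNP.

For hardness, take a simple graph on $\{1,\dots,t\}$ with edge set $H$, and an integer $k$ with $1\le k\le|H|$. Put
$$\varphi(\varepsilon)=\frac{\eta_t}{3t^2}\Big(\sum_{\{i,j\}\in H}(\varepsilon_i+\varepsilon_j-2\varepsilon_i\varepsilon_j)-k+\frac12\Big).$$
The coefficients have $O(t^2\log t)$ bits, and their absolute values sum to at most $5|H|\eta_t/(3t^2)\le\eta_t$. All values of $\varphi$ on $\{0,1\}^t$ are negative exactly when the graph has no cut with at least $k$ edges. Deciding whether such a cut exists is NP-complete (Garey et al., 1976). ∎

**Proof of Theorem 10.** *Parameters.* For $j\ge1$, put $\kappa_j=1/(6j^3)$ in setting (a) and $\kappa_j=1$ in setting (b). Put $\kappa_0=1$. In both settings, $\Sigma=\sum_j(r_j\kappa_j^{-2j})^{1/3}$ is finite. Define
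$$p_j=\frac{(r_j\kappa_j^{-2j})^{1/3}}{\Sigma},\qquad\tau_j=\frac{p_j^3\kappa_j^{2j}}{10},\qquad c=5\Sigma^3 .$$
Then $\sum_jp_j=1$, $\sum_j\tau_j\le1/10$ and $2c\tau_j=r_j$. We build $Y$ as a sign and multiply it by $c$ at the end.

*The distribution.* Let $N,B,C,X$ have the base distribution, and write $\hat x_t$ for the first coordinate of $x_t$. Put $\omega(1,e)=e$ and $\omega(0,e)=1-e$. Define
$$P(y\mid N,B,C,X=x)=2^{-T}\sum_{\sigma\in\{0,1\}^T}\ \prod_{s=1}^T\omega(\sigma_s,e_s)\ \prod_{t=1}^T\Big(1+\hat x_ty_t\sum_{j<t}\tau_j\sigma_{t-j}\Big).\tag{4}$$
The weights $\omega$ can be negative. The construction below shows that (4) is nevertheless a positive distribution.

*A model for each orientation.* Fix $\varepsilon$. The source at time $s$ uses sign vectors $a=(a_{s,t})$ and $u=(u_{s,t})$, indexed by the destinations $t=s,\dots,T$. For $\sigma\in\{0,1\}$, consider the probability density
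$$F_s^{\sigma}(a,u)=\prod_{t\ge s}\Big(1+(\sigma-\varepsilon_s)\frac{p_{t-s}}5\,a_{s,t}u_{s,t}\Big),$$
and let $\Delta=F_s^1-F_s^0$. Since $F_s^{\varepsilon_s}=1$, we have $|\Delta|\le\exp(1/5)-1<1/4$. Also, $\Delta$ sums to zero over $a$ for each $u$. By Lemma 11, the density of $(a,u)$ given $(N_s,B_s)$ is
$$1+(e_s-\varepsilon_s)\Delta=\omega(0,e_s)F_s^0+\omega(1,e_s)F_s^1.\tag{5}$$

Relay $a_{s,t}$ along $X$ and $u_{s,t}$ along $C$ from time $s$ to time $t$, with parameter $\kappa_{t-s}$ at each step. The second coordinates of $X$ and $C$ serve as carriers. At any step, each series relays at most $j$ signs of lag $j$. In setting (a), $\sum_{j\ge1}j\kappa_j=\pi^2/36<1/3$. So Lemma 12 applies in both settings.

At each time $t$, let $X_t$ and $C_t$ privately draw signs $h_t$ and $k_t$ with means $\sum_{j<t}p_j\tilde a_{t-j,t}$ and $\sum_{j<t}p_j\tilde u_{t-j,t}$, where tildes denote relayed signs. Apply Lemma 13 with $v_t=\sum_{j<t}\tau_j\varepsilon_{t-j}$ to produce $Y_t$ and the first coordinates of $X_t$ and $C_t$.

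*The model generates (4).* Suppose for a moment that the sources had joint density $\prod_sF_s^{\sigma_s}$ for a fixed $\sigma$. Then all pairs $(a_{s,t},u_{s,t})$ would be independent, with uniform coordinates. The pairs $(h_t,k_t)$ would be independent across $t$, with zero means and
$$E(h_tk_t)=\sum_{j<t}p_j^2\,\kappa_j^{2j}\,\frac{p_j}5\,(\sigma_{t-j}-\varepsilon_{t-j})=2\sum_{j<t}\tau_j(\sigma_{t-j}-\varepsilon_{t-j}).$$
By Lemma 13, the readouts would have joint density $\prod_t\big(1+\hat x_ty_t\sum_{j<t}\tau_j\sigma_{t-j}\big)$.

The distribution of the readouts is linear in the density of the sources. Expanding the product of (5) over $s$ therefore gives (4), together with the base distribution for $N,B,C,X$. This holds for every $\varepsilon$.

Given all other observed variables, each $Y_t$ takes each of its values with probability at least $(1-2|v_t|)/4>0$, by the second branch in Lemma 13. So $P$ is positive.

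*Stationarity.* Summing (4) over $y_T$ removes the factor $t=T$, and then $\omega(0,e_T)+\omega(1,e_T)=1$ removes $\sigma_T$. What remains is (4) for horizon $T-1$. Summing instead over $y_1$ removes the factor $t=1$. Averaging over $(N_1,B_1)$ then keeps only $\sigma_1=0$, because $Ee_1=0$. What remains is (4) for horizon $T-1$, shifted by one step. By Kolmogorov's extension theorem, these distributions are the marginals of one stationary process.

*The values.* Take any admitted model that generates $P$, and let $\varepsilon$ be its orientation. By (1), $E^\varepsilon\omega(\sigma_s,e_s)$ equals one if $\sigma_s=\varepsilon_s$ and zero otherwise. Applying this to (4) with horizon $t$ gives
$$E^\varepsilon(Y_t\mid X,C)=\hat X_t\sum_{j<t}\tau_j\varepsilon_{t-j}.$$
In setting (a), Lemma 6 shows that the interventional mean is $\hat x\sum_{j<t}\tau_j\varepsilon_{t-j}$. In setting (b), $X$ and $C$ are independent and uniform under $P^\varepsilon$. So (3) and Fubini's theorem give the same expression for almost every intervention value, and continuity extends it to all values. The constructed models satisfy this continuity condition, because their mean response depends only on $\hat x$.

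After multiplying $Y$ by $c$, the effect is $\sum_{j<t}2c\tau_j\varepsilon_{t-j}=\sum_{j<t}r_j\varepsilon_{t-j}$. Every $\varepsilon$ occurs, which gives the stated identified set. ∎
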